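# Inference for ROC Curves Without a Test Sample: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logit index with $k$ predictors is estimated from $n$ observations, and the same observations are used to draw its receiver operating characteristic (ROC) curve. We determine when they may be treated as an independent test sample of size $n$. The comparison is made in total variation, for the probability integral transforms of the fitted scores. Let $\Delta$ be the distance between the class means and $t\in(0,1]$ the largest true or false positive rate of interest. For smooth, strongly log-concave predictor distributions and $3\le k=o(n/\log n)$, the distance vanishes if and only if
$$\frac{k^2\,t\log(e/t)}{k+n\Delta^2}\to0 .$$
The logit model may be misspecified, the predictors may be uninformative, and the likelihood ratio may be unbounded. Under this condition, distribution-free confidence bands and false alarm guarantees designed for test samples are asymptotically exact in-sample, with no correction.

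*Keywords:* binary prediction, ROC curve, overfitting, many predictors, total variation

*JEL codes:* C12, C25, C52, C55

## 1 Introduction

The ROC curve of a predictive index records the true and false positive rates that can be attained by varying the cutoff. When the index is evaluated on new data, inference about this curve is a classical problem with exact, distribution-free solutions. In practice the index is often evaluated on the data that produced it. Each observation has then pulled the index toward its own outcome, and the classical solutions lose their justification.

Hsu and Lieli (2021) give a functional limit theory for the in-sample ROC curve and argue that such a theory can spare the researcher the cost of a test sample. Their results leave open how far this argument extends. The number of parameters is fixed and uninformative models are excluded, so that overfitting does not appear in the limit. In addition, the likelihood ratio of the index must be bounded, which typically removes the lowest false positive rates from the analysis.

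The main result of this paper settles the question for a logit first stage and a nonparametric class of predictor distributions. For each observation, consider the probability that a new member of the same class receives a higher fitted score. In a test sample these probabilities are independent and uniform. We show that their in-sample counterparts, censored at $t$, have this law asymptotically in total variation if and only if $k^2t\log(e/t)=o(k+n\Delta^2)$. Necessity holds for every sequence of distributions in the class, and not only for a least favorable one. Some special cases follow.

| Setting | The training sample acts as a test sample |
|---|---|
| Entire curve, $\Delta$ bounded away from zero | if and only if $k=o(\sqrt n)$ |
| Entire curve, $k$ fixed | if and only if $\sqrt n\,\Delta\to\infty$ |
| Uninformative predictors | if and only if $kt\log(e/t)\to0$ |
| The few highest scores, $t=O(1/n)$ | whenever $k=o(n/\log n)$ |

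The method of proof may be of separate interest. We compute the joint density of the fitted direction and all $n$ scores. We then show that the effect of one additional observation on the direction can be undone by moving the other observations slightly, in directions that the index ignores. The cost of this move measures how strongly the density depends on a single score. No Gaussian approximation to the estimator is used.

The scope of the result is limited in several ways. The observations are independent and the first stage is a logit regression with at least three predictors. The distributional assumption excludes discrete and heavy-tailed predictors. The target is the ROC curve of the index actually fitted, whereas Hsu and Lieli study the curve of its probability limit. The statements are asymptotic, and we offer no correction for cases in which the condition fails.

The paper is related to several literatures. Hsieh and Turnbull (1996) treat an observed index. Feng, Hong and Nekipelov (2024) obtain weak limits for plug-in ROC curves through Hadamard differentiability. Lieli and Hsu (2019) show that the usual test based on the area under the curve fails in-sample when the predictors are uninformative. The optimism of in-sample error rates is classical (Efron 1986). So is the role of $k^2/n$ for residual empirical processes in linear regression (Portnoy 1986, Mammen 1996). Bayle et al. (2020) and Park and Lee (2026) construct intervals for scalar prediction errors from exact or approximate cross-validation, and the latter allow $k$ to be proportional to $n$. Our question is when the uncorrected sample can be used for all distribution-free procedures at once. In Neyman–Pearson classification, Tong, Feng and Li (2018) control the false positive rate by sample splitting, and Wang et al. (2024) avoid splitting in the linear discriminant model.

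Several ingredients of the proof come from earlier work. Determinant formulas for the density of an estimator appear in Skovgaard (1990) and Barber and Janson (2022). Diaconis and Freedman (1988) show that conditioning on a sum barely affects a small, preassigned part of a sample. Here the part is selected by the estimator itself. The principle that insensitivity of an output distribution permits data reuse underlies Dwork et al. (2015), who obtain it by adding noise. Leave-one-out arguments for logit models with many predictors are used by Sur and Candès (2019).

Section 2 sets up the problem. Section 3 treats low false positive rates. Section 4 treats the entire curve and states the main result. Section 5 gives applications and Section 6 concludes. Proofs are in the appendices.

## 2 Estimating and evaluating a predictive index

### 2.1 The ROC curve of a fitted index

Let $Y\in\{0,1\}$ be the outcome, $X\in\mathbb R^k$ the predictors, and $\tilde X=(1,X')'$. For $\beta=(a,b')'$, put $G(X,\beta)=\Lambda(\tilde X'\beta)$, where $\Lambda$ is the logistic c.d.f. The rule $1[G(X,\beta)>c]$ has true and false positive rates
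$$TP(c,\beta)=P[G(X,\beta)>c\mid Y=1],\qquad FP(c,\beta)=P[G(X,\beta)>c\mid Y=0].$$
The ROC curve is the set of pairs $(FP,TP)$ traced out as $c$ varies.

Let $\hat\beta=(\hat a,\hat b')'$ be the logit maximum likelihood estimator. If it does not exist or $\hat b=0$, replace it by a fixed vector with nonzero slope. This event will have exponentially small probability. We are interested in $TP(\cdot,\hat\beta)$ and $FP(\cdot,\hat\beta)$, which describe the future performance of the fitted rule. The associated curve depends on $\hat\beta$ only through the direction $\hat u=\hat b/|\hat b|$.

### 2.2 Exceedance probabilities and out-of-sample inference

Define the *exceedance probability* of observation $(X_i,y_i)$ by
$$U_i=\begin{cases}FP\big(G(X_i,\hat\beta),\hat\beta\big),&y_i=0,\\ TP\big(G(X_i,\hat\beta),\hat\beta\big),&y_i=1.\end{cases}$$
Let $U_1^\circ,\dots,U_n^\circ$ be the same quantities for an independent test sample with the same outcomes. With continuous predictors they are i.i.d. uniform on $[0,1]$ and independent of $\hat u$. This fact is the basis of distribution-free ROC inference.

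For $t\in(0,1]$, write $U\wedge t=(\min\{U_i,t\})_{i\le n}$. Together with the true rates, this vector determines the empirical rates at every cutoff whose true rates are below $t$. We study the total variation distance
$$d_n(t)=\sup_{\mathcal A}\big|P(U\wedge t\in\mathcal A)-P(U^\circ\wedge t\in\mathcal A)\big|.$$
It is nondecreasing in $t$, and $t=1$ corresponds to the entire curve.

## 3 In-sample inference: low false positive rates

### 3.1 Sampling and technical assumptions

The dimension, the distributions and $t$ may all depend on $n$. The constant $K\ge2$ does not.

**Assumption 1.** The outcomes $y_1,\dots,y_n$ are fixed, with class sizes $n_0,n_1\ge n/K$. The $X_i$ are independent, and $X_i$ has density $q_{y_i}$.

Random sampling is covered by conditioning on the outcomes.

**Assumption 2.** For $y=0,1$, $q_y=e^{-H_y}$, where $H_y$ is twice continuously differentiable and $K^{-1}I\preceq\nabla^2H_y\preceq KI$. The mean $\mu_y$ of $q_y$ satisfies $|\mu_y|\le K$.

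The fitted scores are invariant to invertible affine transformations of $X$, so Assumption 2 need only hold after one such transformation. The predictors may be dependent and non-Gaussian, and the two classes may differ in covariance and shape. The logit model need not be correct.

**Assumption 3.** $k\ge3$ and $k\log n/n\to0$.

Define
$$\Delta=|\mu_1-\mu_0|,\qquad \kappa=\frac{k^2}{k+n\Delta^2}.$$

### 3.2 A heuristic illustration of the overfitting effect

An observation moves its own linear predictor toward its outcome by about $k/n$. The fitted slope has length of order $\sigma=(\Delta^2+k/n)^{1/2}$, so the move amounts to $k/(n\sigma)$ standard deviations of the score. The hazard rate of the standardized score at its upper $t$-quantile is of order $\sqrt{\log(e/t)}$. The number of negatives above that quantile therefore falls by about $nt\sqrt{\log(e/t)}\,k/(n\sigma)$. Dividing by the sampling error $\sqrt{nt}$ gives $\{\kappa t\log(e/t)\}^{1/2}$.

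This calculation concerns the mean of a single count. The results below show that when this one bias is negligible, no other feature of $U\wedge t$ reveals that the data were used twice.

### 3.3 A total variation bound

**Proposition 1.** *Suppose that Assumptions 1–3 hold. The total variation distance between the laws of $(\hat u,U\wedge t)$ and $(\hat u,U^\circ\wedge t)$ is at most*
$$C\{(1+\kappa)\,t\log(e/t)\}^{1/2}+o(1),$$
*where $C$ depends only on $K$ and the remainder does not depend on $t$.*

**Remarks:**

1. The bound is joint with $\hat u$. It therefore also covers statistics that compare the ranks of positives and negatives, including the lower left corner of the empirical ROC curve itself.
2. Since $\kappa\le k$, the bound vanishes whenever $kt\log(e/t)\to0$, whatever the strength of the signal. The direction $\hat u$ need not converge.
3. Exchanging the two classes gives the same result for the upper right corner.

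## 4 In-sample inference: the entire curve and the exact boundary

### 4.1 Equivalence over the unit interval

The bound in Proposition 1 does not vanish for fixed $t$. A different argument applies in this case.

**Proposition 2.** *Suppose that Assumptions 1–3 hold. If $\kappa\to0$, then $d_n(1)\to0$.*

For fixed $k$ and a fixed informative model, weak convergence of the empirical process of the $U_i$ follows from the equicontinuity argument of Hsu and Lieli (2021). Proposition 2 allows growing $k$ and vanishing signals. It also covers every function of the $U_i$, including weighted suprema and extreme order statistics.

### 4.2 The necessary and sufficient condition

The following is the main result.

**Proposition 3.** *Suppose that Assumptions 1–3 hold. For any sequence $t=t_n\in(0,1]$,*
$$d_n(t)\to0\quad\Longleftrightarrow\quad\frac{k^2\,t\log(e/t)}{k+n\Delta^2}\to0.\tag{1}$$
*The same equivalence holds if $d_n(t)$ is computed from the observations with $y_i=0$ alone.*

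**Remarks:**

1. The two predictor distributions enter (1) only through the distance between their means.
2. Let $LR$ be the likelihood ratio statistic for the hypothesis that all slopes are zero. Step 2 in the proof of Lemma A.2 shows that $LR/(k+n\Delta^2)$ and its reciprocal are bounded in probability. Thus (1) holds exactly when $k^2t\log(e/t)/LR\to_p0$. This ratio can be computed from standard regression output.
3. When the condition fails, the proof exhibits a shortage of high scores among the training negatives. This is the direction that understates false alarms.

## 5 Applications to inference problems

### 5.1 Uniform confidence bands

Choose constants $l_{y,j}\le h_{y,j}$ such that, with probability $1-\alpha$, the $j$th smallest $U_i^\circ$ in class $y$ lies in $[l_{y,j},h_{y,j}]$ for all $y$ and $j$. Owen (1995) and Dümbgen and Wellner (2023) give choices that are narrow in the tails. Set $l_{y,0}=0$ and $h_{y,n_y+1}=1$. Let $N_y(c)$ count the training observations in class $y$ with fitted index above $c$. Consider the statement that, for all $c$,
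$$l_{0,N_0(c)}\le FP(c,\hat\beta)\le h_{0,N_0(c)+1},\qquad l_{1,N_1(c)}\le TP(c,\hat\beta)\le h_{1,N_1(c)+1}.$$
This event depends only on $U$, and it has probability $1-\alpha$ under the law of $U^\circ$. Its probability therefore tends to $1-\alpha$ if $\kappa\to0$. The resulting band covers the entire curve and requires no density estimation or resampling.

If every bound other than $1$ is below $t$, the event depends only on $U\wedge t$, and the condition in (1) suffices.

### 5.2 Controlling the false alarm rate

Set the cutoff at the $j$th largest fitted score among the training negatives. The false positive rate of this rule is the $j$th smallest $U_i$ in that class. Hence
$$\big|P(\text{false positive rate}<t)-P(\mathrm{Binomial}(n_0,t)\ge j)\big|\le d_n(t).$$
Under (1), the order statistic rule of Tong, Feng and Li (2018) keeps its guarantee asymptotically when all observations are used both for estimation and for choosing the cutoff.

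### 5.3 Testing for predictive power

Suppose that $q_0=q_1$. In a test sample, the outcomes of the $J$ highest-ranked observations are a random draw without replacement from $y_1,\dots,y_n$. The same is asymptotically true in-sample if $k(J/n)\log(en/J)\to0$. To see this, apply Proposition 3 with $nt/J\to\infty$ sufficiently slowly. Any rank test based on these observations may then use its conventional critical value.

## 6 Conclusions

Within the class of models studied here, a single ratio decides whether a training sample can stand in for a test sample in ROC analysis. The requirement is weakest at low false positive rates, where observations are scarce and splitting is most costly. Penalized first stages and discrete predictors remain to be studied.

## References

Barber, R.F. and L. Janson (2022): "Testing Goodness-of-Fit and Conditional Independence with Approximate Co-Sufficient Sampling". *Annals of Statistics*, 50: 2514–2544.

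Bayle, P., A. Bayle, L. Janson and L. Mackey (2020): "Cross-validation Confidence Intervals for Test Error". *Advances in Neural Information Processing Systems*, 33.

Brascamp, H.J. and E.H. Lieb (1976): "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems". *Journal of Functional Analysis*, 22: 366–389.

Caffarelli, L.A. (2000): "Monotonicity Properties of Optimal Transportation and the FKG and Related Inequalities". *Communications in Mathematical Physics*, 214: 547–563.

Diaconis, P. and D. Freedman (1988): "Conditional Limit Theorems for Exponential Families and Finite Versions of de Finetti's Theorem". *Journal of Theoretical Probability*, 1: 381–410.

Dirksen, S. (2015): "Tail Bounds via Generic Chaining". *Electronic Journal of Probability*, 20(53).

Dümbgen, L. and J.A. Wellner (2023): "A New Approach to Tests and Confidence Bands for Distribution Functions". *Annals of Statistics*, 51: 260–289.

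Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015): "The Reusable Holdout". *Science*, 349: 636–638.

Efron, B. (1986): "How Biased Is the Apparent Error Rate of a Prediction Rule?" *Journal of the American Statistical Association*, 81: 461–470.

Feng, K., H. Hong and D. Nekipelov (2024): "Statistical Inference of Optimal Allocations I: Regularities and their Implications". arXiv:2403.18248.

Hsieh, F. and B.W. Turnbull (1996): "Nonparametric and Semiparametric Estimation of the Receiver Operating Characteristic Curve". *Annals of Statistics*, 24: 25–40.

Hsu, Y.-C. and R.P. Lieli (2021): "Inference for ROC Curves Based on Estimated Predictive Indices". arXiv:2112.01772.

Ledoux, M. (2001): *The Concentration of Measure Phenomenon.* American Mathematical Society.

Lieli, R.P. and Y.-C. Hsu (2019): "Using the Area Under an Estimated ROC Curve to Test the Adequacy of Binary Predictors". *Journal of Nonparametric Statistics*, 31: 100–130.

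Mammen, E. (1996): "Empirical Process of Residuals for High-Dimensional Linear Models". *Annals of Statistics*, 24: 307–335.

Owen, A.B. (1995): "Nonparametric Likelihood Confidence Bands for a Distribution Function". *Journal of the American Statistical Association*, 90: 516–521.

Park, S. and E.R. Lee (2026): "Single-fit Inference for the Realized Prediction Error of a Logistic Model with Many Predictors". arXiv:2611.25395.

Portnoy, S. (1986): "Asymptotic Behavior of the Empiric Distribution of M-Estimated Residuals from a Regression Model with Many Parameters". *Annals of Statistics*, 14: 1152–1170.

Rubin, H. and R.A. Vitale (1980): "Asymptotic Distribution of Symmetric Statistics". *Annals of Statistics*, 8: 165–170.

Skovgaard, I.M. (1990): "On the Density of Minimum Contrast Estimators". *Annals of Statistics*, 18: 779–789.

Sur, P. and E.J. Candès (2019): "A Modern Maximum-Likelihood Theory for High-Dimensional Logistic Regression". *Proceedings of the National Academy of Sciences*, 116: 14516–14525.

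Tong, X., Y. Feng and J.J. Li (2018): "Neyman–Pearson Classification Algorithms and NP Receiver Operating Characteristics". *Science Advances*, 4: eaao1659.

Vershynin, R. (2018): *High-Dimensional Probability.* Cambridge University Press.

Wang, J., L. Xia, Z. Bao and X. Tong (2024): "Non-splitting Neyman–Pearson Classifiers". *Journal of Machine Learning Research*, 25.

# Appendix

## A Auxiliary technical lemmas

Throughout, $n$ is large. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$ and on the order of any moment involved. Put
$$\ell=\sqrt{\log n},\quad \nu=\frac{k+\ell^2}{n},\quad \sigma=\sqrt{\frac{k+n\Delta^2}{n}},\quad \varepsilon=\frac{k}{n\sigma},\quad \rho_n=\ell\nu\min\{\ell,(\ell^2\nu)^{-1/4}\}.$$
Then $n\varepsilon^2=\kappa$, $k/n\lesssim\varepsilon$, $\ell^2\nu\to0$ and $\ell\nu=o(\rho_n)$.

We use the VC inequality and the usual norm bounds for independent sub-Gaussian vectors (Vershynin 2018), together with two known facts.

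**(F1)** The Hessian bounds of Assumption 2 are preserved under products, conditioning on affine subspaces and orthogonal projections. A density on $\mathbb R^m$ satisfying them is at most $(K/2\pi)^{m/2}$, and its covariance lies between $K^{-1}I$ and $KI$. Centered 1-Lipschitz functions are sub-Gaussian with variance factor $K$. If $m=1$, the increasing map to $N(0,1)$ and its inverse are $\sqrt K$-Lipschitz. See Brascamp and Lieb (1976), Ledoux (2001) and Caffarelli (2000).

**(F2)** Let $Z_1,\dots,Z_n$ be independent, centered, continuous processes on a set of diameter $R$ in a Euclidean space of dimension $O(k)$. Suppose that $Z_j(\theta_1)-Z_j(\theta_2)$ has sub-exponential norm $O(|\theta_1-\theta_2|)$. For $x\ge1$, with probability at least $1-e^{-x}$, the oscillation of $\sum_jZ_j$ is $O\big(R\{\sqrt{n(k+x)}+k+x\}\big)$. This is Bernstein's inequality combined with Theorem 3.5 of Dirksen (2015).

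Fix a class and omit it from the notation. For a unit vector $u$, let $f_u$ and $F_u$ be the density and c.d.f. of $u'X$, and let $\zeta_u=\Phi^{-1}\circ F_u$. Let $m_u(s)$ and $\Sigma_u(s)$ be the mean and covariance of $X$ given $u'X=s$. Put $M_u=m_u\circ\zeta_u^{-1}$. Write $\partial_v$ for differentiation in $u$ along a unit vector $v\perp u$.

**Lemma A.1.**

*(i) $\partial_s\zeta_u\asymp1$, $\ 1+|\zeta_u(s)|\asymp1+|s|$, $\ |\partial_sm_u|\lesssim1$, and $|m_u(s)|+|\partial_s\log f_u(s)|\lesssim1+|s|$.*

*(ii) $|\partial_v\log f_u(s)|\lesssim1+s^2$, $\ |\partial_vm_u(s)|\lesssim1+|s|$, and $|\partial_vM_u(g)|\lesssim1+|g|$. Moreover, at $s=u'x$,*
$$\partial_v[\zeta_u(u'x)]=\partial_s\zeta_u(s)\,v'\{x-m_u(s)\}.\tag{2}$$

**Proof.** The claims about $\zeta_u$ and $f_u$ in (i) follow from (F1) and the bound on the mean. Differentiating under the integral over the hyperplane $u'x=s$ gives
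$$\partial_sm_u=u-\mathrm{Cov}(X,u'\nabla H\mid s),\qquad \partial_s\Sigma_u=-\mathrm{Cov}\big((X-m_u)(X-m_u)',u'\nabla H\mid s\big).$$
The function $u'\nabla H$ is $K$-Lipschitz. Testing against unit vectors and using (F1) shows that both derivatives have operator norm $O(1)$. Since $Em_u(u'X)=\mu$, the bound on $m_u$ follows.

Differentiating $E\psi(u'X)$ and $E[X\psi(u'X)]$ for test functions $\psi$ gives
$$\partial_vf_u=-\partial_s(f_u\,v'm_u),\qquad \partial_v(f_um_u)=-\partial_s\{f_u(\Sigma_u+m_um_u')v\}.$$
Hence $\partial_vF_u=-f_u\,v'm_u$, $\ \partial_v\zeta_u^{-1}=v'M_u$, and
$$\partial_vm_u=-f_u^{-1}\partial_s(f_u\Sigma_uv)-(v'm_u)\,\partial_sm_u.$$
Part (ii) now follows from part (i). ∎

In what follows, a *sample* is the full sample or the sample with one observation removed. Write its logit fit as $\beta=(a,\rho u')'$, with $\rho>0$ and $|u|=1$. Define
$$r_j=y_j-\Lambda(\tilde X_j'\beta),\qquad D_j=\Lambda'(\tilde X_j'\beta),\qquad A=\sum_jD_j\tilde X_j\tilde X_j',$$
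$$W=(I-uu')\,\frac{\sum_jr_j\nabla H_{y_j}(X_j)}{|r|^2}.$$
Call the sample *$B$-good* if the fit exists,
$$|\beta|\le B,\quad \rho\ge\rho_n/B,\quad A\succeq(n/B)I,\quad |r|^2\ge n/B,\quad |W|\le B\sqrt\nu,$$
and the matrices with rows $\tilde X_j'$ and $\nabla H_{y_j}(X_j)'$ have operator norm at most $B\sqrt n$. Call a point $x$ *$B$-moderate* if $|x|\le B\sqrt{n\nu}$ and $|u'x|\le B\ell$.

**Lemma A.2.** *There is a constant $B=B(K)$ with the following properties.*

*(i) With probability $1-o(1/n)$, the sample is $B$-good and all its points are $B$-moderate. Given the sample, an independent point is $B$-moderate with probability at least $1-n^{-20}$.*

*(ii) Let $\mathcal E$ be the event that the sample is $2B$-good, and write $\|Z\|_p=E[|Z|^p1_{\mathcal E}]^{1/p}$. There are a nonrandom $\beta^*$ with $|\beta^*|\lesssim1$ and a nonrandom unit vector $u^*$ such that $|u-u^*|\le2|\beta-\beta^*|/\rho$. For every fixed $p$ and every nonrandom vector $v$,*
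$$\|\beta-\beta^*\|_p+\|W\|_p\lesssim\sqrt{k/n},\qquad \|1/\rho\|_{5/2}\lesssim1/\sigma,\qquad \|v'W\|_2\lesssim|v|(n^{-1/2}+\varepsilon).$$
*Also, $P(\rho\le B\sigma)\ge1/2$.*

**Proof.** *Step 1: the fit.* Let $\beta^*=(a^*,b^{*\prime})'$ minimize the expected negative log-likelihood of the full sample. For $|\beta|=1$,
$$E[(\tilde X'\beta)_+\mid Y=0]+E[(\tilde X'\beta)_-\mid Y=1]\gtrsim1.$$
If $|a|\ge(K+1)|b|$, this follows from Jensen's inequality. Otherwise it holds because $f_u$ is bounded below on bounded sets. The expected negative log-likelihood is thus $\gtrsim n|\beta|$, and it equals $n\log2$ at zero. Hence $|\beta^*|\lesssim1$. Take $u^*=b^*/|b^*|$, or any unit vector if $b^*=0$. The bound on $|u-u^*|$ follows from the triangle inequality.

Fix a ball $\mathcal B$ of radius $O(1)$ that contains the intercept-only fit and the unit ball around $\beta^*$. For a suitable $C$, all $\beta\in\mathcal B$ and all unit $v$, the set $\{|\tilde x'\beta|\le C,\ |\tilde x'v|\ge1/C\}$ has probability at least $1/2$ in each class. These sets have VC dimension $O(k)$. Outside an event of probability $e^{-cn}$, each contains at least $n/4$ observations. Then $A(\beta)\succeq cnI$ and $|r(\beta)|^2\ge cn$ throughout $\mathcal B$.

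The score at $\beta^*$ is a sum of independent sub-Gaussian vectors with total mean $O(1)$. Its norm is $O(\sqrt{nk})$ in every $L^p$. Enlarging the exceptional event, we may assume that this norm is below a small multiple of $n$ and that both operator norms are $O(\sqrt n)$. Call the remaining event $\Omega$.

On $\Omega$, strong convexity shows that the fit exists and that $|\beta-\beta^*|\lesssim|\text{score}|/n$. This proves the bound on $\|\beta-\beta^*\|_p$. Here and in Step 3 the contribution of $\mathcal E\setminus\Omega$ is exponentially small, since $\beta$ and $W$ are bounded on $\mathcal E$.

*Step 2: the length of the slope.* Let $\Psi=\sum_j(y_j-\bar y)X_j$. The score equations give $\Psi=\sum_j(\hat p_j-\bar y)X_j$, where the fitted probabilities $\hat p_j$ have average $\bar y$. Since
$$\sum_j(\hat p_j-\bar y)^2\le\sum_j\{\hat p_j-\Lambda(a)\}^2\lesssim n\rho^2,$$
we have $\rho\gtrsim|\Psi|/n$ on $\Omega\cup\mathcal E$. The score at the intercept-only fit is $(0,\Psi')'$. On $\Omega$ it follows that $\rho\asymp|\Psi|/n$ and $LR\asymp|\Psi|^2/n$.

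We have $|E\Psi|\asymp n\Delta$ and $E|\Psi|^2\lesssim n^2\sigma^2$, which gives $P(\rho\le B\sigma)\ge1/2$. By (F1), the density of $\Psi/\sqrt n$ is at most $C^k$, and
$$P(|\Psi|\le x\sqrt{nk})\le(Cx)^k,\qquad P(|\Psi|\le|E\Psi|/2)\le e^{-cn\Delta^2}.$$
As $k\ge3$, the first inequality bounds the moment of order $11/4$ of $\sqrt{nk}/|\Psi|$. The second inequality and Hölder's inequality then give $E|\Psi|^{-5/2}\lesssim(n\sigma)^{-5/2}$.

Now take $x\asymp\rho_n\sqrt{n/k}$. If $k\le n^{1/10}$, then $Cx\le n^{-2/5}$. Otherwise $Cx\le1/2$. In both cases $P(\rho<\rho_n)=o(1/n)$.

*Step 3: the vector $W$.* For fixed $\beta$, integration by parts gives $E[r_j(\beta)\nabla H_{y_j}(X_j)]=-E[D_j(\beta)]\,b$, which is parallel to $b$. Hence $W=(I-uu')\Gamma(\beta)/|r|^2$, where $\Gamma(\cdot)$ is the centered version of the process $\sum_jr_j(\cdot)\nabla H_{y_j}(X_j)$.

The vector $\Gamma(\beta^*)$ has norm $O(\sqrt{nk})$ in every $L^p$ and covariance $O(n)I$. Apply (F2) to $v'\{\Gamma(\beta)-\Gamma(\beta^*)\}$, indexed by $(\beta,Rv)$ with $|\beta-\beta^*|\le R$ and $|v|\le1$. Taking $R=O(1)$ gives $|W|\lesssim\sqrt\nu$ with probability $1-o(1/n)$.

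For $R=2^j\sqrt{k/n}$, the supremum is $O(2^jk)$ in every $L^p$. Summing over $j\ge0$ with the Cauchy–Schwarz inequality and Step 1 gives $\|\Gamma(\beta)-\Gamma(\beta^*)\|_p\lesssim k$ at the fitted $\beta$. This bounds $\|W\|_p$. Finally, on $\mathcal E$,
$$n|v'W|\lesssim|v'(I-u^*u^{*\prime})\Gamma(\beta^*)|+|v|\big\{|u-u^*||\Gamma(\beta^*)|+|\Gamma(\beta)-\Gamma(\beta^*)|\big\}.$$
Hölder's inequality gives the bound on $\|v'W\|_2$.

*Step 4: moderate points.* The bounds on $|X_j|$, and both bounds for an independent point, follow from (F1). We may take $\Omega$ to hold also after any one observation is deleted. Deleting $X_j$ then changes $u$ by $O(|\tilde X_j|/(n\rho))$, and so changes $u'X_j$ by $O(\nu/\rho_n)=o(1)$. The direction fitted without $X_j$ is independent of $X_j$. A union bound completes the proof. ∎

For a direction $u$, write $X_j=s_ju+V_j$ with $V_j\perp u$. Let $V$ have rows $V_j'$, and put $g_j=\zeta_u(s_j)$, using the class of observation $j$. At $u=\hat u$ we have $U_j=1-\Phi(g_j)$. Let $E_0$ denote expectation when the $g_j$ are i.i.d. standard normal, and let $du$ be surface measure on the sphere.

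**Lemma A.3.** *Given $(u,g)$, let $(a,\rho)$, $r$ and $A_2$ be the coefficients, residuals and information matrix of the logit regression of $y_j$ on $(1,s_j)$. On the event that the full fit exists, $(\hat u,g)$ has the following density with respect to $du$ and the standard normal law:*
$$w(u,g)=1[\rho>0]\,\frac{\rho^{k-1}}{|r|^{k-1}\det A_2}\int_{V'r=0}\det A\ \prod_jq_{y_j}(V_j\mid s_j)\,dV.\tag{3}$$
*Here $dV$ is Lebesgue measure on the indicated subspace, and $w=0$ if the two-parameter fit does not exist.*

**Proof.** The score equations show that $\hat u=u$ exactly when $\rho>0$ and $V'r=0$. Let $S$ be the Schur complement of $A_2$ in $A$, in the coordinates $(1,s,V)$. Implicit differentiation with respect to the data gives $d\hat u=(\rho S)^{-1}d(V'r)$, where $u$ is held fixed on the right and $r$ is a function of $s$.

By the coarea formula, the Lebesgue measure of the data therefore disintegrates into $du$ and $\rho^{k-1}\det S$ times the fiber measure of the map $V'r$. For fixed $s$ this map is linear in $V$, so its fiber measure is $|r|^{-(k-1)}ds\,dV$. Since $\det S=\det A/\det A_2$, changing variables from $s$ to $g$ proves (3). ∎

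From now on $w$ refers to the full sample and $w_i$ to the sample without observation $i$. Thus $w_i$ does not depend on $g_i$. Let $N$ be an independent standard normal variable. Let $g^{i,\tau}$ be $g$ with $g_i$ replaced by $e^{-\tau}g_i+(1-e^{-2\tau})^{1/2}N$.

**Lemma A.4.** *Uniformly over measurable $\chi:\mathbb R\to[0,2]$ and $\tau\in(0,1]$,*
$$\sum_i\int E_0\big[(\sqrt w-\sqrt{w_i})^2\chi(g_i)\big]du\lesssim(1+\kappa)E[(1+N^2)\chi(N)]+o(1),\tag{4}$$
$$\sum_i\int E_0\big[\{\sqrt{w(u,g)}-\sqrt{w(u,g^{i,\tau})}\}^2\big]du\lesssim\tau+\kappa+o(1).\tag{5}$$

**Proof.** Fit the model without observation $i$, and compute all $n$ scores using the resulting direction $u$. Under this scheme $(u,g)$ has density $w_i$, and $g_i$ is independent of the reduced sample. Unmarked quantities refer to the reduced sample, and sums run over $j\ne i$.

Let $\mathcal G$ be the event that $\mathcal E$ holds and $X_i$ is $2B$-moderate. Put
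$$s=s_i,\qquad \bar s=1+|s|,\qquad r_i=y_i-\Lambda(a+\rho s),\qquad \delta=\frac{k}{n\rho}+\frac{\ell^2}{n}.$$
On $\mathcal G$ we have $\nu\lesssim\delta$ and $\bar s\delta=o(1)$. Steps 1 and 2 take place on $\mathcal G$.

*Step 1: adding an observation without changing the direction.* Regress all $n$ outcomes on a constant and the score, and mark the results with $+$. The function $\log\Lambda'$ is 1-Lipschitz and $|s_j|\lesssim\sqrt n$. Within distance $O(\bar s/n)$ of $(a,\rho)$, the information matrix of this regression is therefore $\{1+O(\bar s/\sqrt n)\}A_2$. Its score at $(a,\rho)$ is $r_i(1,s)'$. Hence
$$(a^+-a,\ \rho^+-\rho)'=r_iA_2^{-1}(1,s)'+O(\bar s^2n^{-3/2})=O(\bar s/n).\tag{6}$$
The changes $\theta_j$ in the linear predictors satisfy
$$|\theta_j|\lesssim\bar s(1+|s_j|)/n,\qquad r_j^+-r_j=-D_j\theta_j\{1+O(\bar s/\sqrt n)\}.\tag{7}$$
In particular, $\rho^+>0$ and $r_i^+=r_i+O(\bar s^2/n)$. With $r^+=(r_j^+)_{j\ne i}$, we also have $r'r^+=|r|^2\{1+O(\bar s/n)\}$. Define
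$$\xi=\frac{V'(r^+-r)+r_i^+V_i}{r'r^+},\qquad X_j^+=X_j-r_j\xi\quad(j\ne i),\qquad X_i^+=X_i.$$
Then $\xi\perp u$ and $|\xi|\lesssim\sqrt{\nu/n}$. All scores are unchanged, and $V^{+\prime}r^++r_i^+V_i=0$. Thus the full sample $X^+$ has fitted direction $u$.

For fixed $(u,g,V_i)$, this map projects the old constraint space onto the new one along $r$. Write an arbitrary matrix as $V+r\lambda'/|r|$ with $V'r=0$, and solve each constraint for $\lambda$. The old and new fiber measures are then seen to be $|r|^{-(k-1)}dV$ and $(|r|/r'r^+)^{k-1}dV$. By (3), the ratio of the new integrand to the old one is
$$Q=\Big(\frac{\rho^+}{\rho}\,\frac{|r|^2}{r'r^+}\Big)^{k-1}\frac{\det A^+\det A_2}{\det A\,\det A_2^+}\exp\Big\{\sum_j\big[H_{y_j}(X_j)-H_{y_j}(X_j^+)\big]\Big\}.$$

*Step 2: expanding $Q$.* By (6), the logarithm of the first factor is $O(\bar s\delta)$.

Since $a$ and $\rho$ are bounded, $D_j(1+|s_j|)\lesssim1/\rho$. Hence $|D_j^+-D_j|\lesssim\bar s/(n\rho)$. Also $\sum_j|\tilde X_j|^2\lesssim nk$. The trace norm of $A^+-A$ is therefore at most a constant times
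$$\bar sk/\rho+n|\xi|+n|\xi|^2+|\tilde X_i|^2\lesssim n\bar s\delta=o(n).$$
The same bound holds for $A_2^+-A_2$. The logarithm of the determinant factor is thus $O(\bar s\delta)$.

By Taylor's theorem, the exponent equals $|r|^2\xi'W+O(\nu)$. Substitute (6) and (7), and use $\bar s|W|/\sqrt n\lesssim\nu$. This gives
$$\log Q=J+O(\bar s\delta),\qquad J=r_i\{V_i'W-(1,s)z\},\qquad z=A_2^{-1}\sum_jD_j(1,s_j)'X_j'W.\tag{8}$$
Note that $|z|\lesssim|W|$.

*Step 3: the map reaches almost all samples.* Take a $B$-good full sample whose $i$th point is $B$-moderate. Delete that point, refit the two-parameter regression, and project the columns of $V$ orthogonally to the new residual vector. This inverts Step 1.

The estimates of Steps 1 and 2 apply in reverse. The coefficients change by $O(\ell/n)=o(\rho_n)$, and $A$ and $|r|^2$ change by $o(n)$. The retained rows of the two matrices change by $O(\sqrt\nu)$ in Frobenius norm. Since $E\nabla H=0$, we have $|\nabla H(x)|\lesssim|x|+\sqrt k$, and so $W$ changes by $O(\sqrt{\nu/n})$. The resulting configuration therefore lies in $\mathcal G$. By Lemma A.2(i),
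$$w=w_i\bar Q+w^{\mathrm{rem}},\qquad \bar Q=E[Q1_{\mathcal G}\mid u,g],\qquad w^{\mathrm{rem}}\ge0,\qquad \int E_0w^{\mathrm{rem}}\,du=o(1/n).\tag{9}$$

*Step 4: averaging over $V_i$.* Given the reduced sample and $g_i$, the mean of $J$ is
$$L=L(g_i)=r_i\{M_u(g_i)'W-(1,s)z\}.$$
On $\mathcal E$ we have $|L|\lesssim\bar s|W|$, which is bounded when $|s|\le2B\ell$. By (F1), $J-L$ is conditionally sub-Gaussian with scale $O(|W|)$. By (8), $|Q-1-J|\lesssim(\bar s\delta+J^2)e^{|J|}$ on $\mathcal G$. The conditional mean of this bound is $O(\bar s\delta+|W|^2+L^2)$.

Put $\bar L=E[L1_{\mathcal E}\mid u,g]$. For $x\ge0$ and real $y$, the identity $\sqrt x-1=(x-1)/(\sqrt x+1)$ gives $|\sqrt x-1-y/2|\lesssim|x-1-y|+y^2$. Apply this to $(\bar Q,\bar L)$, and use (9) and Jensen's inequality:
$$\begin{aligned}&\int E_0\Big[\big\{\sqrt w-\sqrt{w_i}\,(1+\bar L/2)\big\}^2\chi(g_i)\Big]du\\&\qquad\lesssim E\big[(\bar s^2\delta^2+|W|^4+L^4)\,\chi(g_i)\,1_{\mathcal E}1[|s|\le2B\ell]\big]+o(1/n).\end{aligned}\tag{10}$$
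The complement of $\mathcal G$ contributes $o(1/n)$ by Lemma A.2(i), since $J1_{\mathcal E}$ has bounded moments. Lemma A.2(ii) gives
$$\|\delta\|_2^2\lesssim\varepsilon^2+\ell^4/n^2,\qquad \|W\|_4^4+\|L\|_4^4\lesssim k^2/n^2\lesssim\varepsilon^2.\tag{11}$$

*Step 5: the size of $L$.* We first show that $\|z\|_2\lesssim n^{-1/2}+\varepsilon$. Put
$$\gamma_0(\beta)=n^{-1}\sum_jD_j(\beta)X_j,\qquad \gamma_1(\beta)=n^{-1}\sum_jD_j(\beta)(b'X_j)X_j.$$
Then $|z|\lesssim|\gamma_0'W|+|\gamma_1'W|/\rho$. For bounded $a$, the functions $\Lambda'(a+x)$ and $x\Lambda'(a+x)$ are bounded and Lipschitz. By the operator norm bound, $\gamma_0$ and $\gamma_1$ are $O(1)$-Lipschitz in $\beta$ on bounded sets.

At the fitted $\beta$ they therefore differ from the nonrandom vectors $E\gamma_0(\beta^*)$ and $E\gamma_1(\beta^*)$ by $O(\sqrt{k/n})$ in every norm $\|\cdot\|_p$. These vectors have lengths $O(1)$ and $O(|b^*|)$, and $|b^*|\le\rho+|\beta-\beta^*|$. Lemma A.2(ii) and Hölder's inequality prove the claim.

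By Lemma A.1, $|M_u(x)-M_{u^*}(x)|\lesssim(1+|x|)|u-u^*|$. By Lemma A.2(ii), $\big\||u-u^*||W|\big\|_2\lesssim\varepsilon$. The function $M_{u^*}$ is nonrandom and $O(1)$-Lipschitz, and $s$ and $r_i$ are $O(1)$-Lipschitz in $g_i$. The bound on $\|v'W\|_2$ thus gives, for all real $x,x_1,x_2$,
$$\|L(x)\|_2\lesssim(1+|x|)(n^{-1/2}+\varepsilon),\tag{12}$$
$$\|L(x_1)-L(x_2)\|_2\lesssim(1+|x_1|+|x_2|)^2\big(|x_1-x_2|n^{-1/2}+\varepsilon\big).\tag{13}$$

*Step 6: conclusion.* For (4), bound $L^4$ by $CL^2$ in (10), and use (11), (12) and $\bar s\asymp1+|g_i|$. For (5), apply (10) and (11) with $\chi=1$ at both $g$ and $g^{i,\tau}$, and bound the difference of the linear terms by (13). In both cases sum over $i$ and recall that $n\varepsilon^2=\kappa$. ∎

## B Proofs of the propositions

### Proof of Proposition 1

Let $c=\Phi^{-1}(1-t)$ and $\tilde g_j=\max\{g_j,c\}$, so that $\tilde g$ is equivalent to $U\wedge t$. For each $u$ define
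$$f=E_0[w\mid\tilde g]^{1/2},\qquad f_i=E_0[w_i\mid\tilde g]^{1/2},\qquad \bar w=E_0w.$$
Let $E_i$ and $\mathrm{Var}_i$ refer to integration over $g_i$ alone. The function $f_i$ does not depend on $g_i$, and $f$ is constant in $g_i$ on $\{g_i\le c\}$. For $t\le1/2$, centering $f$ at that constant value gives
$$\mathrm{Var}_if\le4E_i\big[(f-f_i)^2\{1[g_i>c]+t\}\big].$$
For $t>1/2$, the same bound follows by centering at $f_i$.

The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is jointly convex, so $(f-f_i)^2\le E_0[(\sqrt w-\sqrt{w_i})^2\mid\tilde g]$. Moreover, $E[(1+N^2)1[N>c]]\lesssim t\log(e/t)$. Thus (4) yields
$$\sum_i\int E_0\mathrm{Var}_if\,du\lesssim(1+\kappa)\,t\log(e/t)+o(1).\tag{14}$$

Since $E_0f\le\sqrt{\bar w}$, we have $E_0(f-\sqrt{\bar w})^2\le2\mathrm{Var}_0f$. The Efron–Stein inequality gives $\mathrm{Var}_0f\le\sum_iE_0\mathrm{Var}_if$. Apart from the exponentially unlikely event that the fit does not exist, $f^2$ and $\bar w$ are the densities of the two laws being compared. By the Cauchy–Schwarz inequality, their total variation distance is at most $\{\int E_0(f-\sqrt{\bar w})^2du\}^{1/2}+o(1)$. The result follows from (14). ∎

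### Proof of Proposition 2

*Step 1: smooth averages have their out-of-sample limit.* Let $h$ be smooth with bounded derivative and $Eh(N)=0$. For each fixed $u$, the statistic
$$T_u=n_y^{-1/2}\sum_{j:\,y_j=y}h\big(\zeta_u(u'X_j)\big)$$
is a sum of functions of independent standard normal variables. By (2) and (F1), the increments of its summands satisfy the condition of (F2). Lemma A.2 gives $\sqrt k\,|\hat u-u^*|=O_p(\sqrt\kappa)=o_p(1)$. Hence (F2) yields $T_{\hat u}-T_{u^*}\to_p0$.

Let $T$ be any finite collection of such statistics, viewed as functions of $g$. For bounded Lipschitz $\psi$, we conclude that
$$E\psi(T)-E_0\psi(T)\to0.\tag{15}$$

*Step 2: the density is close to a function of finitely many averages.* Let $p=\int w\,du$. Expand $f=\sqrt p$ in orthonormal Hermite polynomials, with coefficients $f_\alpha$, $\alpha\in\mathbb N_0^n$. The triangle inequality in $L^2(du)$ and (5) give
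$$2\sum_\alpha f_\alpha^2\sum_i(1-e^{-\tau\alpha_i})=\sum_iE_0\{f(g)-f(g^{i,\tau})\}^2\lesssim\tau+o(1).$$
The inner sum on the left is at least $1-e^{-\tau|\alpha|}$. Fix an integer $m$ and take $\tau=1/m$. The part of $f$ of total degree above $m$ then has squared norm $O(1/m)+o(1)$.

The part of degree at most $m$ is symmetric within each class. It is a linear combination of boundedly many normalized, symmetrized Hermite products, with coefficients at most one in absolute value. Let $S$ collect the standardized sums, within each class, of the Hermite polynomials of degrees $1,\dots,m$. Under $E_0$, $S$ converges in law to a standard normal vector $Z$.

Each normalized symmetrized product equals a fixed product of Hermite polynomials in the components of $S$, up to $o_p(1)$ (Rubin and Vitale 1980). The error also vanishes in $L^2$, because Gaussian polynomials of bounded degree and bounded second moment have bounded higher moments. Along a subsequence the coefficients converge. There is then a fixed polynomial $\pi$ such that
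$$E_0|p-\pi(S)^2|\lesssim m^{-1/2}+o(1).\tag{16}$$

*Step 3: identifying the limit.* Choose a Lipschitz $\psi$ with $|\psi|\le1$ and
$$E[\psi(Z)\{\pi(Z)^2-1\}]\ge E|\pi(Z)^2-1|-m^{-1/2}.$$
Approximate the Hermite polynomials in $L^2$ by centered smooth functions with bounded derivative. This gives a vector $T$ as in Step 1 with $E_0[|\psi(S)-\psi(T)|\{1+\pi(S)^2\}]\le m^{-1/2}$. By (15) and (16),
$$E_0|\pi(S)^2-1|\le|E_0[(p-1)\psi(T)]|+O(m^{-1/2})+o(1)=O(m^{-1/2})+o(1).$$
Hence $E_0|p-1|\lesssim m^{-1/2}+o(1)$. The argument applies within every subsequence, and $m$ is arbitrary. Therefore $d_n(1)\to0$. ∎

### Proof of Proposition 3

*Sufficiency.* Every subsequence has a further subsequence along which either $t\to0$ or $t$ is bounded away from zero. Proposition 1 covers the first case. In the second case $\kappa\to0$, and Proposition 2 applies.

*Necessity.* Suppose that $\kappa t\log(e/t)\ge2\eta>0$ along a subsequence. Reducing $t$ can only reduce the distance, so we may assume that
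$$t\le1/2,\qquad \kappa\,t\log(e/t)=\eta.$$
Constants may now depend on $\eta$. Put $\ell_t=\sqrt{\log(e/t)}$ and $c=\Phi^{-1}(1-t)\ge0$. Since $\kappa\le k=o(n/\log n)$, we have $nt\to\infty$, $\ell_t\lesssim\ell$ and $\ell_t^2\lesssim k$.

Let $h(x)=h_1(\ell_t(x-c))$, where $h_1$ is smooth and nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$. The normal density is of order $t\ell_t$ on the interval $\mathcal I=[c-1/\ell_t,\,c+2/\ell_t]$. Hence
$$Eh(N)^2\le t,\qquad Eh'(N)\asymp t\ell_t,\qquad P(N\in\mathcal I)\lesssim t.$$
Put $h_0=h-Eh(N)$ and define
$$S=(nt)^{-1/2}\sum_{i:\,y_i=0}h_0(g_i).$$
This is a function of the censored scores of the negatives.

*Step 1: the mean of $S$ stays away from zero.* Fix $i$ with $y_i=0$ and condition on the other observations. Suppose that they form a $B$-good sample with $B$-moderate points, and that $X_i$ is $B$-moderate. Unmarked quantities refer to the reduced fit.

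Within distance $O(|\tilde X_i|/n)$ of that fit, all linear predictors change by $O(\nu)$, and the full information matrix is $\{1+O(\nu)\}A$. Therefore
$$\hat\beta-\beta=r_iA^{-1}\tilde X_i+O(\nu|\tilde X_i|/n).$$
Move the slope along the segment from $b$ to $\hat b$. The direction changes by $O(\sqrt{\nu/n}/\rho_n)=o(\ell^{-2})$. Both $s_i$ and $g_i$ change by $O(\nu/\rho_n)=o(\ell^{-1})$.

By Lemma A.1, $m_u(s_i)$ changes by $o(1)$, and $\partial_s\zeta_u(s_i)=f_u(s_i)/\Phi'(g_i)$ changes by a factor $1+o(1)$. Also, $h'(g_i)$ changes by $o(\ell_t)$. Let $\hat g_i$ be the final, in-sample value. Integrating (2) along the segment gives
$$h(\hat g_i)-h(g_i)=\frac{r_i\,h'(g_i)\,\partial_s\zeta_u(s_i)}{\rho}\,\big(0,\{X_i-m_u(s_i)\}'\big)A^{-1}\tilde X_i+o\Big(\frac{\ell_t(|\tilde X_i|^2+\ell_t^2)}{n\rho}\Big)1[g_i\in\mathcal I].$$

By (F1), $\Sigma_u(s_i)\succeq K^{-1}(I-uu')$, and $A\preceq CnI$. Given $s_i$, the bilinear form in the display therefore has mean $\gtrsim(k-1)/n$. For $g_i\in\mathcal I$ we have
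$$-r_i=\Lambda(a+\rho s_i)\gtrsim1,\qquad E[|\tilde X_i|^2\mid s_i]+\ell_t^2\lesssim k.$$
Averaging over $X_i$, the right side is thus at most $-c_1t\ell_tk/(n\rho)$ for some $c_1>0$.

The excluded events contribute $o(1/n)$ by Lemma A.2(i). The variable $g_i$ is exactly standard normal, and $P(\rho\le B\sigma)\ge1/2$. It follows that, for some $c_2>0$,
$$ES\le-c_2\sqrt{nt}\,\ell_t\,\varepsilon+o(1)=-c_2\sqrt\eta+o(1).\tag{17}$$

*Step 2: the bias cannot come from events of vanishing probability.* Let $f^2$ be the conditional expectation under $E_0$ of $\int w\,du$, given the censored scores of the negatives. The convexity argument for (14) applies unchanged and gives
$$\mathcal V:=\sum_{i:\,y_i=0}E_0\mathrm{Var}_if\lesssim1.$$
Put $\alpha_i=(nt)^{-1/2}E_i[fh_0(g_i)]$. By the Cauchy–Schwarz inequality, $\alpha_i^2\le\mathrm{Var}_if/n$, and so $E_0(\sum_i\alpha_i)^2\le\mathcal V$. Writing $f=E_if+(f-E_if)$ in the $i$th term of $S$ gives
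$$E_0[f^2S]=2E_0\Big[f\sum_i\alpha_i\Big]+(nt)^{-1/2}\sum_iE_0\big[(f-E_if)^2h_0(g_i)\big].$$
Furthermore, $E_0\sum_i\alpha_i=E_0[(f-1)S]$ and $E_0S^2\le1$. Consequently,
$$|ES|\le2\big(1+\sqrt{\mathcal V}\big)\{E_0(f-1)^2\}^{1/2}+\frac{\mathcal V}{\sqrt{nt}}+o(1).$$

If the total variation distance for the negatives tended to zero, then $E_0(f-1)^2\le E_0|f^2-1|\to0$. This would imply $ES\to0$, contradicting (17). Hence the distance for the negatives does not vanish, and neither does $d_n(t)$, which is at least as large. ∎
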